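# On the algebraic universality of thrashing in the validation of Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic knowledge base is validated against test cases, each naming the answer that should be most probable given some evidence. Santos and Dinh speak of thrashing when no choice of parameters satisfies all test cases, and they ask when it occurs and how to resolve it. We answer these questions for knowledge bases that must remain Bayesian networks, and for full test cases, whose evidence covers every variable except the queried one. First, although such test cases contain no numbers, we prove that they define exactly the open semialgebraic sets, over the rationals, of designated probability ratios. This holds on the three-variable network $A\to C\leftarrow B$ with $C$ ternary and the domains of $A,B$ unbounded. It also holds on polytrees with one ternary variable and all others binary. Second, we obtain a dichotomy. For a fixed graph, with domain sizes part of the input, validation is decidable in polynomial time if the graph has no immorality, and is complete for the existential theory of the reals otherwise. On the polytrees, using a recent theorem of Stade, this hardness persists when a small constant fraction of the test cases may fail. Finally, one spare value for each variable at the center of an immorality removes all thrashing caused by normalization.

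*Keywords:* Knowledge validation; Bayesian networks; Bayesian knowledge bases; Thrashing; Existential theory of the reals

## 1. Introduction

Experts often find it easier to give the right conclusion in a particular case than to supply the probabilities behind it. A knowledge base is therefore commonly checked against test cases, and its parameters are adjusted when a test case fails. One adjustment can undo another, so this process need not end.

Santos and Dinh [14] studied the difficulty for Bayesian knowledge bases (BKBs) [15]. They characterized the *consistent* test case sets, which are those satisfied by some BKB, through the acyclicity of a graph. A consistent set may still be unsatisfiable on the structure that the expert has supplied. They call this *thrashing*, and ask which conditions lead to it and how it can be resolved. They suggest that detecting it is intractable, but give no proof.

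Their work leaves a related matter open. The weights of a BKB may sum to less than one, and their algorithm uses this freedom by lowering weights. The result may be far from a probability distribution. For Bayesian networks, where the sums must equal one, they observe that tuning for one query may damage the tuning for another.

In this work, we determine what happens when the validated knowledge base must be a Bayesian network. We consider *full* test cases, in which every variable but the queried one is observed. For these, inference is trivial and consistency is easy to check. Without normalization, validation is a linear program.

With normalization, the test cases become as expressive as they could possibly be. Our main result (Theorem 5.1) is that every open semialgebraic condition on probability ratios can be imposed, exactly, by full test cases on the network $A\to C\leftarrow B$. The only assumption this network makes is that $A$ and $B$ are independent. That one assumption turns the acyclicity test of [14] into the general problem of solving polynomial inequalities.

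The theorem identifies the structures on which thrashing is hard to detect. For a fixed graph and variable domain sizes, validation is polynomial if there is no immorality and $\exists\mathbb R$-complete otherwise (Theorem 6.1). Large domains are not essential: on growing polytrees with at most three values per variable, even approximate validation is $\exists\mathbb R$-hard (Theorem 6.2). On the positive side, a small structural change always restores the linear program (Theorem 6.3).

Sections 2 and 3 give the background and the validation problem, and Section 4 treats the linear cases. Section 5 presents the universality theorem, which Section 6 applies to detecting and resolving thrashing. Related work and conclusions follow in Sections 7 and 8. Proofs are in the Appendix.

## 2. Background

### 2.1. Knowledge bases over a directed acyclic graph

Let $D$ be a directed acyclic graph (DAG) whose nodes are random variables, each with a finite domain of at least two values. The knowledge base over $D$ has a rule "if $\pi$ then $X=x$" for each variable $X$, value $x$, and assignment $\pi$ to the parents of $X$.

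**Definition 2.1.** A *weight assignment* gives each rule a weight $w(X=x\mid\pi)\ge0$, with $\sum_x w(X=x\mid\pi)\le1$ for all $X$ and $\pi$. It is *normalized* if all these sums equal 1.

Every weight assignment gives a BKB, and the normalized ones are the Bayesian networks over $D$. A *complete state* $\theta$ assigns a value to every variable. Its probability $\Pr(\theta)$ is the product of the weights of the rules that agree with it.

An *immorality* is a pair of arcs $A\to C\leftarrow B$ with $A$ and $B$ nonadjacent. We call $C$ its *center*.

### 2.2. Semialgebraic sets

In this paper, a set is *semialgebraic* if it is described by a Boolean combination of polynomial inequalities with rational coefficients. Images of such sets under rational maps with rational coefficients are again semialgebraic, by the Tarski–Seidenberg theorem. Every open semialgebraic set is a finite union of sets $\{f_1>0,\dots,f_k>0\}$, where the $f_i$ have real algebraic coefficients. This is the finiteness theorem [3, Theorem 2.7.2], applied over the real algebraic numbers.

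The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a semialgebraic set is nonempty. It contains NP and is believed to be larger [16]. The following problem is $\exists\mathbb R$-complete [12,18]: given a strict orientation for every triple of labels, decide whether points in the plane realize these orientations.

## 3. Test cases and validation

A *test case* $t=\langle e,X=x\rangle$ consists of an assignment $e$ to some variables other than $X$, called the evidence, and an expected answer $X=x$.

**Definition 3.1** [14]. A weight assignment *satisfies* $t$ if some complete state containing $e$ and $X=x$ is strictly more probable than every complete state containing $e$ and another value of $X$.

We call $t$ *full* if $e$ assigns all variables other than $X$, and then write $\theta_t=e\cup\{X=x\}$. For full test cases, it makes no difference whether answers come from most probable explanations or from posterior marginals.

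The *consistency graph* of a set $T$ of full test cases has an arc $t\to t'$ when $\theta_{t'}$ contains the evidence of $t$ but not its answer. The set is *consistent* if this graph is acyclic [14]. A satisfiable set is consistent, because probabilities decrease along arcs.

**Definition 3.2.** The *validation problem* takes a DAG, its list of rules, and a consistent set $T$ of full test cases. It asks whether some normalized weight assignment satisfies $T$. If none does, we say that *thrashing occurs*.

This is the condition of [14, Proposition 6.1] with normalization required. Test cases are strict inequalities, so those that are satisfied remain so when each table is mixed slightly with the uniform table. We may therefore assume that all weights are positive.

**Example 1.** On $A\to C\leftarrow B$ with $A,B\in\{1,2\}$, take the test cases $\langle\{A=1,C=c\},B=2\rangle$ and $\langle\{A=2,C=c\},B=1\rangle$ for every $c$. Their consistency graph has no arcs. In a Bayesian network, summing over $c$ gives both $\Pr(B=2)>\Pr(B=1)$ and $\Pr(B=1)>\Pr(B=2)$. Hence thrashing occurs.

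## 4. Validation by linear programming

We first record the cases in which the weights can be found by taking logarithms. The second part below rests on a standard property of decomposable models [10]; see also [13].

**Proposition 4.1.** *Let $T$ be a set of full test cases on a DAG $D$.*

(i) *Whether some weight assignment, not necessarily normalized, satisfies $T$ is decidable in polynomial time.*

(ii) *If $D$ has no immorality and some weight assignment satisfies $T$, then a normalized one does.*

In (ii), the factor needed to normalize a table can be passed to the table of a parent. At an immorality no parent can absorb it. The next section shows how much can be built from this obstruction.

## 5. The expressive power of test case sets

We use two families of networks.

A *collider network* is $A\to C\leftarrow B$, where $C$ has the values $0,1,2$. We designate complete states $\theta_0,\dots,\theta_n$ with pairwise different values of $A$, and read off the ratios
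$$x_i=\Pr(\theta_i)/\Pr(\theta_0),\qquad i=1,\dots,n.$$

A *diagnostic polytree* has a root $H$ with values $0,1,2$, and any number of components attached to it. A component is either a *leaf*, which is a binary child $F$ of $H$, or a *pair*, which is a binary child $X$ of $H$ with a binary second parent $Y$ of its own. All test cases on it query $H$. We designate distinct leaves $F_1,\dots,F_n$, and read off the odds ratios
$$x_i=\frac{\Pr(F_i=1\mid H=1)\,/\,\Pr(F_i=0\mid H=1)}{\Pr(F_i=1\mid H=0)\,/\,\Pr(F_i=0\mid H=0)}.$$

**Definition 5.1.** A test case set $T$ *defines* $U\subseteq\mathbb R_{>0}^n$ if $U$ is the set of vectors $(x_1,\dots,x_n)$ read off from the positive normalized weight assignments that satisfy $T$.

**Theorem 5.1.** *For $U\subseteq\mathbb R_{>0}^n$, the following are equivalent:*

(a) *$U$ is open and semialgebraic.*

(b) *$U$ is defined by full test cases on some collider network.*

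(c) *$U$ is defined by full test cases on some diagnostic polytree.*

The set $U$ is obtained exactly, with no change of coordinates and no boundedness assumption.

The proof passes through two constraints on positive reals:
$$\mathrm{Add}(x,y,x',y'):\ \ x+y<x'+y',\qquad\qquad \mathrm{Mul}(x,y,z):\ \ 1<x,\ \ 1<y,\ \ z<xy.$$
A *basic system* is a finite conjunction of such constraints whose arguments are variables or the constant 1. It *expresses* the projection of its positive solution set onto designated variables.

**Lemma 5.2.** *Every open semialgebraic subset of $\mathbb R_{>0}^n$ is expressed by a basic system.*

Both constraints are on the boundary of being satisfied when all arguments equal 1. This is unavoidable, since every test case is a tie under the uniform distribution. The proof of Lemma 5.2 moves away from that point by noting that $x>1$ and $3x<x^2+2$ together force $x>2$.

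**Lemma 5.3.** *From a basic system with $m$ variables and constraints in total, one can construct in polynomial time a collider network and $O(m)$ full test cases that define the set it expresses.*

Here the joint distribution is viewed as three matrices, one for each value of $C$, whose sum has rank one. A test case only locates the largest entry on a line of this array. We use such comparisons to bound the four entries of a $2\times2$ submatrix of the sum. Its vanishing determinant then yields addition or multiplication, depending on the pattern of comparisons. The third matrix absorbs the mass that the rank condition forces onto all unused cells.

**Lemma 5.4.** *From a basic system, one can construct in polynomial time a diagnostic polytree and a consistent set of full test cases that define the set it expresses. Each variable is the odds ratio of a leaf. Each constraint has $O(1)$ test cases of its own, which by themselves imply that constraint.*

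Here multiplication is easy, because likelihood ratios multiply. Addition comes from a pair, where normalization forces two line segments in the plane of likelihood ratios to meet.

Santos and Dinh noticed that their algorithm can produce very small weights. For Bayesian networks, no algorithm can avoid this.

**Corollary 5.5.** *For each $n$, there is a satisfiable set of $O(n)$ full test cases on a collider network such that every normalized solution has a nonzero weight at most $2^{-2^n}$. There is another such set whose positive normalized solutions form at least $2^n$ connected components.*

## 6. Thrashing in validation

### 6.1. Detecting thrashing

Theorem 5.1 concerns one small graph, but the construction can be placed inside any graph that has an immorality.

**Theorem 6.1.** *Fix a DAG $D$, and let the domain sizes be part of the input.*

(i) *If $D$ has no immorality, the validation problem is decidable in polynomial time.*

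(ii) *If $D$ has an immorality $A\to C\leftarrow B$, the validation problem is $\exists\mathbb R$-complete. This holds even when $C$ is ternary and all variables other than $A,B,C$ are binary.*

Thus, unless $\mathrm{NP}=\exists\mathbb R$, the absence of thrashing has no short, efficiently checkable certificate on any graph with an immorality.

In practice one might accept a few failed test cases. This does not remove the difficulty.

**Theorem 6.2.** *The validation problem on diagnostic polytrees is $\exists\mathbb R$-complete. Moreover, there is a constant $\delta>0$ for which it is $\exists\mathbb R$-hard to distinguish the following cases on these networks:*

- *some normalized weight assignment satisfies all test cases;*
- *every normalized weight assignment fails at least a $\delta$ fraction of them.*

The second assertion uses Stade's PCP theorem for the reals [19], on which nothing else in this paper depends. His constraints are equations, whereas test cases are strict inequalities. The usual conversion replaces each equation by a tolerance obtained through repeated squaring, and breaking one link of the squaring chain destroys it. We use a system of squarings that survives the loss of a constant fraction of its links.

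### 6.2. Resolving thrashing

A *spare value* is a value added to the domain of a variable, together with the necessary rules. No test case mentions it.

**Theorem 6.3.** *Add one spare value to every center of an immorality of $D$. Let $T$ be a test case set on the original domains, not necessarily full. If some weight assignment satisfies $T$ on the original domains, then a normalized one satisfies $T$ on the enlarged domains. For full test cases the converse also holds, so validation on the enlarged domains is decidable in polynomial time.*

The spare values take up the missing mass without entering any most probable explanation. The construction preserves the ranking of the original states, but not their numerical probabilities.

Santos and Dinh also asked for the smallest structural change that permits validation. For changes of this kind, the answer is hard to find even when it is 0 or 1.

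**Corollary 6.4.** *On a collider network, every consistent set of full test cases is satisfied by a Bayesian network once $C$ has one spare value. Deciding whether that value can be dispensed with is $\exists\mathbb R$-complete.*

## 7. Related work

Valtorta and Loveland [20] proved that synthesizing and refining belief network parameters from cases is NP-hard. Greiner, Grove and Schuurmans [6] proved NP-hardness for fitting tables to labeled queries. Kwisthout and van der Gaag [9] related several tuning problems to $\mathrm{NP}^{\mathrm{PP}}$. Their hardness proofs use the difficulty of inference, which plays no role here.

Roos et al. [13] showed that Bayesian network classifiers satisfying a perfectness condition are equivalent to logistic regression models. Varando, Bielza and Larrañaga [21] characterized the decision functions of such classifiers when the predictors form no V-structure. Theorems 5.1 and 6.2 show what can happen with three classes once immoralities are present.

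The closest work is by Ibeling, Icard, Mierzewski and Mossé [7]. They show that satisfiability is $\exists\mathbb R$-complete for several qualitative probability languages, including one with only equality and independence statements. Bläser et al. [2] study probabilistic satisfiability with a prescribed graph. These languages refer to arbitrary events, so addition is available from the start, and the language of [7] allows any number of independence statements. In Theorem 5.1(b), the input only locates largest entries, and there is a single fixed independence between two variables.

Universality theorems go back to Mnëv [12]. Obtaining full arithmetic from addition and a curved constraint is a familiar strategy [1,11], and a closed chain of partial sums like the one in Lemma 5.2 also appears in [4]. The approximation hardness results of Stade [19] and Dorfer et al. [4] use equations or collinearities. Our conversion to strict inequalities borrows the idea of depth-robust graphs [5,17].

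## 8. Conclusion

For Bayesian networks and full test cases, the nature of thrashing is decided by the immoralities of the graph. Without them, it is the infeasibility of a linear program. With even one, and unrestricted domain sizes, it can encode the infeasibility of any system of strict polynomial inequalities. One spare value at each center returns the problem to linear programming.

Two questions remain. Our three-variable construction needs a ternary center, and we do not know the complexity for a binary one. Also, our lower bounds carry over to test cases with partial evidence, but we have not determined the exact complexity of that larger problem, with or without normalization.

## Appendix A

### A.1. Proof of Proposition 4.1

(i) For positive weights, a full test case is a conjunction of strict homogeneous linear inequalities in their logarithms. Linear programming decides feasibility. Any solution can be scaled, by one constant per variable, to make all sums at most 1. This multiplies all state probabilities by the same constant.

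(ii) Process the variables in reverse topological order. At $X$, divide its current table by $Z(\pi)=\sum_x w(X=x\mid\pi)$. If $X$ has no parents, $Z$ is a constant. Otherwise its parents are pairwise adjacent, so the last of them, $Y$, has all the others as parents. Multiply the table of $Y$ by $Z$. At the end every table is normalized, and their product has changed only by a constant factor. □

### A.2. Proof of Lemma 5.2

All variables are positive. Expressible sets are closed under conjunction, existential quantification, and substitution of variables or 1.

*Step 1: balanced sums.* The inequality $\sum_{i=1}^k x_i<\sum_{i=1}^k y_i$ is expressed by
$$L_{i-1}+x_i<L_i+y_i\quad(1\le i\le k),$$
where the $L_i$ are new and $L_k$ is the same variable as $L_0$. Summing these gives the inequality. Conversely, if $s=\sum y_i-\sum x_i>0$, take $L_0$ large and $L_i=L_{i-1}+x_i-y_i+s/k$.

*Step 2: linear inequalities.* The conditions $\mathrm{Mul}(E,E,z)$ and $E+E+E<z+1+1$ can be met exactly when $E>1$ and $3E<E^2+2$. So they express $E>2$.

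A strict linear inequality with integer coefficients can be written as $\sum_{i=1}^k x_i<\sum_{j=1}^l y_j$, where $k,l\ge1$ and each term is a variable or 1. If $k<l$, add $l-k$ new variables on the left; these can be arbitrarily small. If $k>l$, add $k-l$ copies of a new variable $E>2$ on the left and $2(k-l)$ copies of 1 on the right. In either case Step 1 applies.

*Step 3: products.* The inequality $z<xy$ is expressed by
$$\mathrm{Mul}(u,v,z'),\qquad u<x+1,\qquad v<y+1,\qquad z+u+v<z'+1.$$
These imply $z<(u-1)(v-1)<xy$. For the converse, take $u,v,z'$ just below their upper bounds.

The opposite inequality $xy<z$ is equivalent to $\frac{y}{1+y}+\frac{x}{x+z}<1$. It is therefore expressed by
$$s+t<1,\qquad u<1+y,\qquad v<x+z,\qquad y<su,\qquad x<tv.$$

*Step 4: polynomials.* By iterating Step 3, we can force a new variable to lie below, or above, a given monomial, while allowing it to be arbitrarily close. To express $f>0$ for an integer polynomial $f$, bound its positive monomials from below and its negative ones from above. Then apply Step 2.

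A positive algebraic coefficient $\kappa$ is a simple root of an integer polynomial $g$, and is the only root in some rational interval. Within that interval, the sign of $g(\xi)$ expresses $\xi<\kappa$ or $\xi>\kappa$. Replacing each coefficient by such a variable, on the appropriate side, handles algebraic coefficients.

*Step 5: unions.* By the finiteness theorem and distributivity, an open semialgebraic set is a conjunction of conditions of the form "$f_1>0$ or $\dots$ or $f_k>0$". Such a condition holds exactly when $\sum_i\lambda_if_i>0$ for some positive $\lambda_i$. Step 4 completes the proof. □

### A.3. Proof of Lemma 5.3

**Arrays.** View the joint distribution as an array with rows indexed by $A$, columns by $B$, and *layers* by $C$. A *cell* $Z$ is a row–column pair. It has entries $Z_0,Z_1,Z_2$ and total $\bar Z=Z_0+Z_1+Z_2$.

A positive array is proportional to the distribution of a collider network exactly when its totals have the form $\alpha_a\beta_b$, that is, have rank one. Test cases are unaffected by scaling, so we ignore the overall factor.

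A *line* is a row or column within one layer. A full test case says one of two things:

- a cell *wins* a line, meaning that its entry is the strict maximum there;
- a cell has *mode* $c$, meaning that its entry in layer $c$ is the strict maximum of its three entries.

We never test a line in layer 2.

**Blocks.** A *block* is a $1\times1$ or $2\times2$ set of cells, with test cases on its cells. Different blocks share no row or column. An *output* is a block entry that is required to win a line. An *input* is a line through a block, in layer 0 or 1, that no block cell is required to win. A *demand* says that a given output exceeds all block entries on a given input.

*Claim.* Given blocks and $k$ demands, we can add $O(k)$ rows, columns and test cases with the following property. Positive block entries extend to a positive array with rank-one totals satisfying all test cases if and only if:

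1. the totals of each block have rank one;
2. the test cases of each block hold within that block;
3. all demands hold.

To prove the claim, we first simplify the demands. A *gate* is a one-cell block $Z$ with mode $c\in\{0,1\}$. Its row and column in layer $c$ are inputs, and $Z_{1-c}$ is an output that wins its row. If two outputs in layer $c$ are demanded to exceed these inputs, then $Z_{1-c}$ is below both and can be any smaller positive number. With just one demand, a gate merely changes the layer. Using $O(k)$ gates, we may thus assume that each input occurs in at most one demand, whose output is in the same layer.

Consider such a demand in layer $c$. Let its output win the line $\ell_0$. Choose lines $\ell_0,\ell_1,\dots,\ell_r$ in layer $c$, with $r\in\{2,3\}$, that alternate between rows and columns and end at the input. The intermediate rows and columns are new and used only for this demand. For $1\le i\le r$, require the *wire cell* $\ell_{i-1}\cap\ell_i$ to win $\ell_i$. Then the output exceeds the first wire entry, each wire entry exceeds the next, and the last exceeds all other entries on the input. So conditions 1–3 are necessary.

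Conversely, suppose that they hold. Give the wire cells of each demand decreasing entries in layer $c$, strictly between the output and the largest block entry on the input. Choose $\alpha,\beta$ on each block to produce its totals. On the new rows and columns, choose $\alpha,\beta$ so large that $\alpha_a\beta_b$ exceeds the entry of each wire cell $(a,b)$. This is possible because every wire cell lies in a new row or column.

Give all remaining entries of layers 0 and 1 a sufficiently small positive value. Outside the blocks, choose the entries of layer 2 to make the totals equal to $\alpha_a\beta_b$. These entries are positive and occur in no test case. All test cases now hold, which proves the claim.

**Variables.** Each variable is the layer-0 entry of a one-cell block. This entry wins its row, and its column in layer 0 is an input. It can therefore appear on either side of any number of demands. One further such block provides $\theta_0$, and we scale the array so that its entry is 1. The designated states are the entries of the designated variables and have different values of $A$.

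The remaining blocks have the form $\begin{pmatrix}P&Q\\R&S\end{pmatrix}$. For them, rank one means $\bar P\bar S=\bar Q\bar R$. Table 1 gives the two types.

**Table 1.** The two $2\times2$ blocks.

| | Sum block $(x,y,x',y')$ | Product block $(u,v,z)$ |
|---|---|---|
| Modes of $P,Q,R,S$ | $0,2,2,0$ | $0,2,2,1$ |
| Winners in layer 0 | $Q$: row 1; $R$: column 1 | $Q$: column 2; $R$: row 2 |
| Winners in layer 1 | $Q$: row 1; $R$: column 1 | $Q$: row 1; $R$: column 1 |
| Demands on outputs | $R_0>x$; $R_1>y$ | $Q_0,Q_1>1$; $R_0,R_1>z$ |
| Demand on input, layer 0 | column 2 below $x'$ | row 1 below $u$ |
| Demand on input, layer 1 | column 2 below $y'$ | column 2 below $v$ |

For small $\eta>0$, put $e_0=(1+2\eta,1-\eta,1-\eta)/3$ and $e_2=(1-\eta,1-\eta,1+2\eta)/3$.

**The sum block** implies $2x+y<2x'+y'$. It can be satisfied whenever this inequality holds, $x\ge y$, and $x'\ge y'$.

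Indeed, $P_0<Q_0$, $P_1<Q_1$ and $P_2<P_0<Q_0<Q_2$. Hence $\bar P<\bar Q$, and rank one gives $\bar R<\bar S$. By the modes and demands,
$$2x+y<\bar R<\bar S<2x'+y'.$$
Conversely, take
$$R=(x+\eta,\,y+\eta,\,x+2\eta),\qquad S=(x'-\eta,\,y'-2\eta,\,x'-2\eta),$$
and $P=\tau\bar Re_0$, $Q=\tau\bar Se_2$. For small $\eta$, the modes are correct and $Q$ beats $P$ in layers 0 and 1. For small $\tau>0$, the column conditions hold too.

**The product block** can be satisfied if and only if
$$1<u,\qquad 1<v,\qquad 9z<(2u+1)(2v+1).\tag{1}$$

Its conditions give $1<Q_0<u$ and $1<Q_1<v$, together with
$$\bar P<2u+Q_1,\qquad \bar S<2v+Q_0,\qquad \bar R>3z,\qquad \bar Q>Q_0+Q_1+\max(Q_0,Q_1).$$
These bounds are symmetric under exchanging $(u,Q_0,\bar P)$ with $(v,Q_1,\bar S)$, so assume $Q_0\ge Q_1$. Then
$$3z<\frac{\bar P\bar S}{\bar Q}<\frac{(2u+Q_1)(2v+Q_0)}{2Q_0+Q_1}\le\frac{(2u+1)(2v+Q_0)}{2Q_0+1}\le\frac{(2u+1)(2v+1)}{3}.$$
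The third inequality holds because $(2u+t)/(2Q_0+t)$ decreases in $t$ when $u>Q_0$. The fourth holds because $(2v+t)/(2t+1)$ decreases in $t$ when $4v>1$.

Conversely, given (1), take
$$P=(u-\eta,\,1,\,u-2\eta),\qquad Q=(1+\eta,\,1+\eta,\,1+2\eta),\qquad S=(1,\,v-\eta,\,v-2\eta),$$
and $R=(\bar P\bar S/\bar Q)\,e_2$. As $\eta\to0$, each entry of $R$ tends to $(2u+1)(2v+1)/9>\max(1,z)$. All conditions in Table 1 therefore hold for small $\eta$.

**The constraints.** For $\mathrm{Add}(x,y,x',y')$, use new variables $L,L'$ and sum blocks for
$$2L+x<2L'+x',\qquad 2L'+y<2L+y'.$$
Their sum is $x+y<x'+y'$. Conversely, choose $y-y'<2(L-L')<x'-x$, with $L,L'$ large enough for the side conditions.

For $\mathrm{Mul}(x,y,z)$, use new variables $u,v$, a product block $(u,v,z)$, and sum blocks for $2u+1<2x+x$ and $2v+1<2y+y$. By (1), these imply $x,y>1$ and $z<xy$. Conversely, take $u,v$ just below $(3x-1)/2$ and $(3y-1)/2$.

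Each constraint uses $O(1)$ blocks and demands, so the claim finishes the proof. □

### A.4. Proof of Lemma 5.4

For a component $g$ in state $s$, let $g_h(s)$ be the product of its weights when $H=h$. Write $0$ for its all-zero state, and put
$$\rho_h(g,s)=\frac{g_h(s)/g_h(0)}{g_0(s)/g_0(0)}.$$
Thus $\rho_0=1$. A *term* $\sigma$ assigns states to some components, the others being in state 0. Let $\rho_h(\sigma)$ be the product of the corresponding values. The empty term has all $\rho_h=1$.

We identify a leaf $F$ with the term $F=1$. Its vector $(\rho_1,\rho_2)$ can be any positive vector, and $\rho_1(F)$ is its odds ratio. Each variable gets a leaf, and the empty term represents the constant 1.

Given the evidence $\sigma$, the posterior probability of $H=h$ is proportional to $\pi_h\rho_h(\sigma)$, where $\pi_h$ is the probability of the state with $H=h$ and all else zero. When constructing solutions, we choose the prior of $H$ last, so that $\pi_0=\pi_1=\pi_2$.

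**Comparisons.** For distinct terms $\sigma,\tau$ and distinct classes $h,k$, we can impose
$$\rho_h(\sigma)/\rho_k(\sigma)>\rho_h(\tau)/\rho_k(\tau).\tag{2}$$
Add a new leaf $J$. Require the answer $h$ on $\sigma$ with $J=1$, and the answer $k$ on $\tau$ with $J=1$. These two test cases imply (2). Conversely, given (2), choose $\rho_k(J)/\rho_h(J)$ between its two sides, and make the value of the third class sufficiently small relative to these two.

Taking $k=0$ compares first coordinates, or second coordinates, of two terms. To impose $\rho_2(\sigma)>\rho_1(\tau)$, use a new leaf $G$ and
$$\rho_2(\sigma)>\rho_2(G),\qquad \rho_2(G)/\rho_1(G)>1,\qquad \rho_1(G)>\rho_1(\tau).$$
The reverse inequality is imposed in the same way.

**Multiplication.** For $\mathrm{Mul}(x,y,z)$, take new leaves with odds ratios $u,v$. Impose $1<u<x$, $1<v<y$ and $z<uv$. Here $uv$ is the first coordinate of the term containing both leaves.

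**Addition.** For $\mathrm{Add}(x,y,x',y')$, take a new pair $(X,Y)$ and a new leaf $M$. Let $v_{ij}\in\mathbb R^2$ be the vector $(\rho_1,\rho_2)$ of the term $M=1,X=i,Y=j$. Impose, coordinatewise,
$$v_{00}>(x,y),\qquad v_{10}>(y,x),\qquad v_{01}<(x',y'),\qquad v_{11}<(y',x').$$
Write $q_h(i\mid j)=\Pr(X=i\mid H=h,Y=j)$. The prior of $Y$ cancels from $\rho$, so normalization gives
$$\sum_i q_0(i\mid j)\,(v_{ij})_h=\rho_h(M)\,\frac{q_0(0\mid0)}{q_h(0\mid0)}\qquad(h=1,2).$$
The right side does not depend on $j$. Hence one point is a convex combination both of $v_{00},v_{10}$ and of $v_{01},v_{11}$. Its coordinate sum is greater than $x+y$ and less than $x'+y'$.

Conversely, if $x+y<x'+y'$, choose $s>1>t>0$ with $s(x+y)=t(x'+y')=\mu$. Put
$$v_{00}=s(x,y),\qquad v_{10}=s(y,x),\qquad v_{01}=t(x',y'),\qquad v_{11}=t(y',x').$$
These vectors are realized by $q_0(i\mid j)=1/2$, $q_h(i\mid j)=(v_{ij})_h/\mu$ and $\rho_h(M)=(v_{00})_h$. The tables are normalized by the choice of $\mu$.

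Each constraint uses $O(1)$ test cases and new components. All test cases query $H$ and have different evidence, so the consistency graph has no arcs. □

### A.5. Proofs of Theorem 5.1 and Corollary 5.5

Lemmas 5.2–5.4 show that (a) implies (b) and (c). Conversely, a defined set is semialgebraic by the Tarski–Seidenberg theorem. It is open because small changes of the weights preserve the test cases and can move the $x_i$ independently. On a collider network, rescale the prior probabilities of the values of $A$ in $\theta_1,\dots,\theta_n$, and renormalize. On a polytree, vary $\Pr(F_i=1\mid H=1)$. This proves the theorem.

For the corollary, apply Lemmas 5.2 and 5.3 to $x_1<2^{-6}$ and $x_{i+1}<x_i^2$ for $i<n$. Each inequality has a basic system of constant size, so there are $O(n)$ test cases. Every positive solution has $\Pr(\theta_n)\le2^{-3\cdot2^n}$, and by continuity so does every solution. Also $\Pr(\theta_n)>0$, since $\theta_n$ wins a row. One of its three factors is thus nonzero and at most $2^{-2^n}$.

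For the second assertion, use $(x_i-1)^2>0$ for all $i$. The positive solutions then map continuously onto a set with $2^n$ components. □

### A.6. Proof of Theorem 6.1

Part (i) follows from Proposition 4.1. The problem is in $\exists\mathbb R$ because normalization and full test cases are polynomial conditions on the weights.

For hardness, start from the point orientation problem of Section 2.2. After a translation, the points lie in the positive quadrant. Each orientation is then a fixed strict polynomial inequality in six positive variables. Lemmas 5.2 and 5.3 give, in polynomial time, a set $T$ on a collider network that is satisfiable exactly when the orientations are realizable.

Now let $A\to C\leftarrow B$ be an immorality of $D$, and make the other variables binary. Form $T^*$ by extending the evidence of each test case in $T$ by every assignment $z$ to these other variables. Since $D$ is fixed, this increases the number of test cases by a constant factor.

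A solution of $T$ gives a solution of $T^*$: make the other variables uniform, and ignore all arcs except $A\to C$ and $B\to C$.

Conversely, suppose that a positive network satisfies $T^*$. By symmetry, assume that $A$ is not a descendant of $B$. The parent set $S$ of $B$ contains neither $A$ nor $C$, and $A$ and $B$ are independent given $S$. Fix an assignment $s$ to $S$. For each $z$, the array $\Pr(a,b,c,z)$ satisfies the linear inequalities of $T$. So does the sum of these arrays over all $z$ extending $s$. This sum is proportional to $\Pr(a,b,c\mid s)$, which is the distribution of a collider network. Hence $T$ is satisfiable.

Finally, check whether $T^*$ is consistent. If it is not, it is unsatisfiable, and we output instead the extension of Example 1 with ternary $C$. That set is consistent and unsatisfiable. □

### A.7. Proof of Theorem 6.2

Completeness follows from the point orientation problem and Lemmas 5.2 and 5.4, as above. For the second assertion we use two known results.

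- Stade [19, Theorem 2]: there is a constant $c<1$ with the following property. Given a list $\Phi$ of equations of the forms $x=1$, $xy=1$ and $x+y=z$ over $[1/2,2]^n$, it is $\exists\mathbb R$-hard to distinguish whether all of them, or at most a fraction $c$, can be satisfied.
- Jeronimo, Perrucci and Tsigaridas [8, Theorem 1], specialized to a box: let $g$ be an integer polynomial of degree at most 4 in $n\ge2$ variables, with coefficients of absolute value at most $h$, where $h\ge6n$. If its minimum on $[1/2,2]^n$ is positive, then it is at least $(2^{4-n/2}h4^n)^{-n8^n}$.

Apply the second result to the sum of the squared residuals of any set of such equations. There are only $O(n^3)$ distinct equations, so we obtain an integer $K=O(n)$ with this property:

(∗) If a point of $[1/2,2]^n$ satisfies a set of these equations with errors at most $6\cdot2^{-2^K}$, then that set has an exact solution in $[1/2,2]^n$.

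**A strict system.** Put $r=\lceil32\ln(K+1)\rceil$, so that $2^r$ is polynomial in $n$. Introduce a positive variable $\varepsilon_s$ for each $s\in\{0,1\}^r$. We use two families of conditions.

(I) For each $t\le r$ and each pair $s,s'$ that agree before position $t$ and have $s_t=0$, $s'_t=1$, take $2^{t-1}$ copies of
$$\varepsilon_s<1/2\quad\text{and}\quad\varepsilon_{s'}<\varepsilon_s^2.$$

(II) For each equation $q=0$ of $\Phi$ and each $s$, take
$$|q|<\varepsilon_s\quad\text{and}\quad 1/2-\varepsilon_s<x<2+\varepsilon_s\ \text{ for each variable $x$ of $q$}.$$

Replicate the families so that they have equal size. If $\Phi$ is satisfiable, so are all these conditions: let $\varepsilon_s$ decrease fast enough in lexicographic order.

Put $\delta_0=\min\{1/8,(1-c)/32\}$. Suppose that positive values violate at most a $\delta_0$ fraction of each family. We show that more than a fraction $c$ of $\Phi$ is satisfiable.

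**Many tolerances are tiny.** Define
$$\ell(s)=\min\{K,\lfloor\log_2\log_2(1/\varepsilon_s)\rfloor\}$$
if $\varepsilon_s<1/2$, and $\ell(s)=0$ otherwise. Let $\gamma$ be the fraction of strings with $\ell(s)=K$.

A uniformly random condition of family (I) is obtained by choosing $t$, then a common prefix of length $t-1$, and then the two suffixes, all uniformly and independently. If the condition holds and $\ell(s)<K$, then $\ell(s)<\ell(s')$. Given $t$, the string $s$ is uniform on half of the cube. Therefore
$$\Pr[\ell(s)<\ell(s')]\ge1-\delta_0-2\gamma.\tag{3}$$

Given $t$ and the prefix, let $\Delta$ be the total variation distance between the distributions of $\ell(s)$ and $\ell(s')$. Two independent samples from one distribution are strictly increasing with probability at most $1/2$. So the conditional probability of $\ell(s)<\ell(s')$ is at most $1/2+\Delta$.

Now let $\sigma$ be uniform on $\{0,1\}^r$. Given its prefix, the mutual information between $\sigma_t$ and $\ell(\sigma)$ is at least $\Delta^2/2$ nats, by Pinsker's inequality. The chain rule gives
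$$r\,\mathbb E[\Delta^2]/2\le I(\sigma;\ell(\sigma))\le\ln(K+1).$$
Hence $\mathbb E[\Delta]\le1/4$, and the left side of (3) is at most $3/4$. It follows that $\gamma\ge1/16$.

**Recovering a solution.** By averaging, some $s$ with $\ell(s)=K$ violates at most a $16\delta_0$ fraction of its conditions in family (II). For this string, $\varepsilon_s\le2^{-2^K}$.

Move each variable of $\Phi$ to the nearest point of $[1/2,2]$. For every satisfied condition of $s$, its variables move by less than $\varepsilon_s$, and its equation then has error at most $6\varepsilon_s$. By (∗), these equations have a common exact solution. They form a fraction at least $1-16\delta_0>c$ of $\Phi$.

**Test cases.** The conditions have finitely many forms. By Lemmas 5.2 and 5.4, each becomes between one and $b$ test cases of its own, for a constant $b$, and these imply the condition. If $\Phi$ is satisfiable, so is the resulting consistent test case set.

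Conversely, suppose that a network, which we may take to be positive, fails less than a fraction $\delta=\delta_0/(2b)$ of the test cases. Its odds ratios then violate at most a $\delta_0$ fraction of each family. So more than a fraction $c$ of $\Phi$ is satisfiable. □

### A.8. Proofs of Theorem 6.3 and Corollary 6.4

Let $w$ be a positive weight assignment satisfying $T$, and raise every weight to the power $\varepsilon\ge0$. Process the variables in reverse topological order. At each variable that is not the center of an immorality, normalize as in A.1. Skip the centers.

The resulting tables depend continuously on $\varepsilon$ and are constant at $\varepsilon=0$. Their product is proportional to $\Pr_w(\theta)^\varepsilon$.

Consider a center with $d$ original values. Scale its table by a constant so that its entries equal $2/(2d+1)$ at $\varepsilon=0$, and give the remaining mass to the spare value. This mass is $1/(2d+1)$ at $\varepsilon=0$, so it is positive for small $\varepsilon$. For any variable and any parent assignment that contains a spare value, use that variable's distribution at $\varepsilon=0$. All tables are now normalized.

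At $\varepsilon=0$, all original states have the same probability, and every state containing a spare value has at most half of it. For small $\varepsilon>0$, every original state is therefore more probable than every new state. The original states are ordered as under $w$. Hence $T$ is satisfied.

For the converse, delete all rules that mention a spare value. This leaves a weight assignment on the original domains, and it preserves every comparison between original states required by a full test case. Proposition 4.1(i) completes the proof of the theorem.

For the corollary, let $T$ be a consistent set of full test cases on a collider network. The required comparisons between complete states are acyclic, since a cycle would give one in the consistency graph. Choose small positive numbers $p(a,b,c)$ that respect these comparisons. Use them as the weights of $C$, with uniform priors for $A$ and $B$. This weight assignment satisfies $T$, so Theorem 6.3 applies. The last assertion is Theorem 6.1(ii). □
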